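# How Many Agents Does It Take to Imitate Cooperative Multi-Agent Reinforcement Learning (MARL) with Non-Uniform Interaction?

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents interact uniformly, a population of any size can be replaced by $n$ agents at the price of an $\mathcal O(1/\sqrt n)$ error in the value of every Lipschitz policy. We ask what becomes of this rate when the interaction is an arbitrary doubly stochastic matrix with small entries. Under a weak-interaction condition, the answer is $(\log n)^{-3/2}$, up to powers of $\log\log n$. Every such population can be imitated to accuracy $\epsilon$ by a doubly stochastic population of $\exp(\tilde{\mathcal O}(\epsilon^{-2/3}))$ agents, simultaneously for all Lipschitz rewards, transitions and policies. The exponent $2/3$ is optimal, even with four states and an affine reward. The same bounds hold for the number of classes in a doubly stochastic multi-class Mean-Field Control (MFC) problem. Grouping the agents into classes cannot achieve this size, since it needs $\exp(\tilde\Theta(\epsilon^{-2}))$ classes. If the classes need not interact doubly stochastically, the optimal number drops to $\exp(\Theta(\log^2(1/\epsilon)))$.

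## 1 Introduction

In cooperative MARL, a population of agents seeks a policy that maximizes its average discounted reward. The problem is hard for large populations, so one tries to replace the population by something small on which every policy has nearly the same value. Under uniform interaction this is easy. MFC uses a single representative agent, and $n$ agents reproduce its values within $\mathcal O(1/\sqrt n)$ [Gu et al., 2021].

Mondal, Aggarwal and Ukkusuri [2022a] introduced a model in which each agent sees its own mean-field, weighted by a row of an arbitrary doubly stochastic matrix $W$. They argued that, for affine rewards, one representative agent still suffices, so that no discretized graphon is needed. This fails in general once policies or transitions react to the local mean-field (Remark 1). Some information about $W$ must be retained.

This paper asks how much. Given a large doubly stochastic population in which every agent has many neighbours, what is the smallest population of the same kind that gives every policy nearly the same value? We determine the answer up to logarithmic factors in the exponent.

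### 1.1 Contributions

The table gives the worst-case logarithm of the size needed for accuracy $\epsilon$, up to constant factors. No bound depends on the size or edge density of the original population.

| Approximating object | Lower bound | Upper bound |
|---|---|---|
| Doubly stochastic population or multi-class MFC (Theorems 1, 2) | $\epsilon^{-2/3}\log^{-4/3}(1/\epsilon)$ | $\epsilon^{-2/3}\log^{2/3}(1/\epsilon)$ |
| Multi-class MFC obtained by grouping agents (Theorem 3) | $\epsilon^{-2}\log^{-8}(1/\epsilon)$ | $\epsilon^{-2}$ |
| Unrestricted multi-class MFC (Theorem 4) | $\log^2(1/\epsilon)$ | $\log^2(1/\epsilon)$ |

The first row is our main result. Its upper bound comes from sampling deep neighbourhood trees and feeding their leaves back into their roots. Its lower bound comes from a network in which policies that act for only a bounded number of steps force every doubly stochastic imitation to contain a long shift register. The other two rows show that grouping agents is strictly suboptimal, and that the stretched-exponential cost is caused by double stochasticity itself.

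### 1.2 Related Works

**Multi-Class and Graphon Approximation:** Mondal et al. [2022b] study MFC when the classes are given, and Cont and Hu [2025] study how to divide the players of a game into homogeneous groups. Graphon models [Caines and Huang, 2021; Cui and Koeppl, 2022] are usually solved by discretizing the set of agents.

**One Equation per Agent:** When the entries of $W$ are small, the stochastic system is close to a deterministic one with $N$ classes [Sridhar and Kar, 2021; Keliger and Horváth, 2022]. Our Lemma 1 is a discounted version of this known fact. Devriendt and Van Mieghem [2017] and Keliger and Horváth [2022] reduce the number of equations further using Szemerédi's regularity lemma.

**Regularity and Compactness:** Weak regularity partitions a dense graph into $2^{\mathcal O(\epsilon^{-2})}$ parts [Frieze and Kannan, 1999], which is optimal for the cut norm [Conlon and Fox, 2012]. Sparse versions [Borgs et al., 2019] need upper regularity, which a doubly stochastic matrix need not have. Compactness theorems for iterated degree measures [Grebík and Rocha, 2022; Rauchwerger et al., 2024] extend to sparse graphs [Amran et al., 2026], but compactness alone gives no size bound. For bounded-degree graphs, Alon observed that local statistics can be imitated by a graph of bounded size [Lovász, 2009], and Lyons et al. [2025] showed that this size has no computable bound. We know of no earlier matching bounds in the high-degree regime.

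**Techniques:** We borrow sampled look-ahead trees from Kearns et al. [2002], and the idea of closing a tall tower at its top from Rokhlin's lemma in ergodic theory. Lemma 4 bounds a Gaussian complexity layer by layer, in the spirit of Bartlett and Mendelson [2002], and then subsamples as in Newman [1991]. The shift register is a de Bruijn graph.

## 2 Cooperative MARL with Non-Uniform Interaction

We use the model of Mondal et al. [2022a]. Fix finite state and action spaces $\mathcal X,\mathcal U$ and a discount factor $\gamma\in(0,1)$. A *network* $\mathcal N=(W,\boldsymbol x_0)$ consists of a row-stochastic $N\times N$ matrix and the initial states of $N$ agents. Agent $i$ sees the distributions

$$\boldsymbol\mu_t^{i,N}=\sum_jW(i,j)\,\delta_{x_t^j},\qquad \boldsymbol\nu_t^{i,N}=\sum_jW(i,j)\,\delta_{u_t^j}.$$

A *task* $\theta=(P,r,\boldsymbol\pi)$ consists of a transition function, a reward function and a policy sequence $\boldsymbol\pi=\{\pi_t\}_{t\ge0}$. Conditionally independently, the agents draw $u_t^i\sim\pi_t(x_t^i,\boldsymbol\mu_t^{i,N})$ and then $x_{t+1}^i\sim P(x_t^i,u_t^i,\boldsymbol\mu_t^{i,N},\boldsymbol\nu_t^{i,N})$. The value of the task is

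$$v_{\mathcal N}(\theta)=\frac1N\sum_{i=1}^N\sum_{t\ge0}\gamma^t\,\mathbb E\,r(x_t^i,u_t^i,\boldsymbol\mu_t^{i,N},\boldsymbol\nu_t^{i,N}).$$

We measure the sampling noise in the local mean-fields by

$$\kappa(W)=\frac1N\sum_i\Big(\sum_jW(i,j)^2\Big)^{1/2}.$$

If every agent weighs $m$ neighbours equally, then $\kappa(W)=1/\sqrt m$, however small $m/N$ is.

## 3 Multi-Class Mean-Field Control

A *system* $\mathcal S=(p,B,\alpha)$ with $K$ classes consists of class masses $p\in\mathcal P([K])$, a row-stochastic $K\times K$ matrix $B$, and initial distributions $\alpha_k\in\mathcal P(\mathcal X)$. Each class has one representative agent. Its state distribution starts at $m_0^k=\alpha_k$ and evolves by

$$
\begin{aligned}
\boldsymbol\mu_t^k&=\sum_lB(k,l)\,m_t^l, & \bar m_t^k(x,u)&=m_t^k(x)\,\pi_t(x,\boldsymbol\mu_t^k)(u),\\
\boldsymbol\nu_t^k&=\sum_{l,x}B(k,l)\,\bar m_t^l(x,\cdot), & m_{t+1}^k&=\sum_{x,u}\bar m_t^k(x,u)\,P(x,u,\boldsymbol\mu_t^k,\boldsymbol\nu_t^k).
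\end{aligned}
$$

The value of a task is

$$v_{\mathcal S}(\theta)=\sum_kp_k\sum_{t\ge 0}\gamma^t\sum_{x,u}\bar m_t^k(x,u)\,r(x,u,\boldsymbol\mu_t^k,\boldsymbol\nu_t^k).$$

Ordinary MFC is the case $K=1$. We call $\mathcal S$ *balanced* if $pB=p$. This is double stochasticity for classes of unequal mass.

Networks and systems can be converted into each other. A network $\mathcal N$ defines a system $\mathcal S(\mathcal N)$ with $p_i=1/N$, $B=W$ and $\alpha_i=\delta_{x_0^i}$. Conversely, let $\mathcal S$ be balanced, with positive rational masses and deterministic initial states. For suitable $N$, its *blow-up* $\mathcal N$ has $Np_k$ agents in class $k$, and $W(i,j)=B(k,l)/(Np_l)$ for $i$ in class $k$ and $j$ in class $l$. This $W$ is doubly stochastic, and

$$v_{\mathcal S(\mathcal N)}=v_{\mathcal S},\qquad \kappa(W)\le (N\min_kp_k)^{-1/2}.\tag{1}$$

## 4 Small Populations as an Approximation to Non-Uniform MARL

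Fix constants $L_P,L_R\ge0$, $L_Q>0$ and $M_R\ge1$.

**Assumption 1.** For all arguments, $|P(x,u,\boldsymbol\mu,\boldsymbol\nu)-P(x,u,\boldsymbol\mu',\boldsymbol\nu')|_1\le L_P(|\boldsymbol\mu-\boldsymbol\mu'|_1+|\boldsymbol\nu-\boldsymbol\nu'|_1)$.

**Assumption 2.** The reward satisfies $|r|\le M_R$ and is $L_R$-Lipschitz in the same sense.

**Assumption 3.** For all arguments, $|\pi_t(x,\boldsymbol\mu)-\pi_t(x,\boldsymbol\mu')|_1\le L_Q|\boldsymbol\mu-\boldsymbol\mu'|_1$.

**Assumption 4.** The matrix $W$ is doubly stochastic.

These are the assumptions of Mondal et al. [2022a], except that our reward need not be affine. From now on, all tasks satisfy Assumptions 1–3 and all networks satisfy Assumption 4. Put $d=|\mathcal X||\mathcal U|$ and $L=\max\{L_Q,2L_P\}$.

**Assumption 5.** $64\gamma dL^2<(1-\gamma)^3$.

This holds for any discount factor if the interaction is weak enough, and for any interaction strength if $\gamma$ is small enough. It is stronger than the condition $\gamma S_P<1$ of Mondal et al. [2022a], where $S_P=1+L_Q+L_P(2+L_Q)$.

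An *$\epsilon$-surrogate* of $\mathcal N$ is a network or system whose value is within $\epsilon$ of $v_{\mathcal N}(\theta)$ for every task $\theta$. For any $P$ and $r$, an optimal policy for the surrogate is therefore $2\epsilon$-optimal for $\mathcal N$ among the policies of Assumption 3.

The letters $C,c$ denote positive constants that depend only on $d,\gamma,L_P,L_Q,L_R,M_R$ and may change from line to line.

**Theorem 1.** *Let Assumption 5 hold and let $0<\epsilon\le1/4$. Every network $(W,\boldsymbol x_0)$ has an $(\epsilon+C\kappa(W))$-surrogate that is a network of $n$ agents, where*

$$\log n\le C\epsilon^{-2/3}\log^{2/3}(1/\epsilon).$$

*It also has such a surrogate that is a balanced system with at most $n$ classes.*

The surrogate is chosen before the reward, the transition function and the policy. A single simple model shows that its size is essentially optimal.

**Example 1.** Let $\mathcal X=\{0,1\}^2$ and $\mathcal U=\mathcal X\cup\{*\}$. An agent that plays $u\in\mathcal X$ earns $0$ and moves to state $u$. An agent that plays $*$ earns $1$ and moves to $(0,0)$. Neither the reward nor the transition depends on the mean-field. In particular, the reward is affine.

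**Theorem 2.** *Take $\mathcal X,\mathcal U$ as in Example 1 and let Assumption 5 hold. For every sufficiently small $\epsilon$, there are networks with arbitrarily small $\kappa(W)$ that have the following property. Every $\epsilon$-surrogate that is a network of $n$ agents, or a balanced system with $n$ classes, satisfies*

$$\log n\ge c\,\epsilon^{-2/3}\log^{-4/3}(1/\epsilon).$$

*This holds even if the surrogate need only be accurate for the reward and transition of Example 1.*

Thus, as $\kappa(W)\to0$, the best worst-case accuracy achievable with at most $n$ agents lies between

$$\frac{c}{(\log n)^{3/2}(\log\log n)^2}\qquad\text{and}\qquad\frac{C\log\log n}{(\log n)^{3/2}}.$$

**Remark 1.** Theorem 2 is incompatible with Theorem 1 of Mondal et al. [2022a] as stated, and there is a direct counterexample. In Example 1, take two disjoint cliques of $N/2$ agents, starting in $(0,0)$ and $(1,1)$ respectively. At time $0$, play $*$ with probability $\beta z(1-z)$, where $z$ is the observed frequency of $(1,1)$ and $\beta=\min\{1,L_Q\}/2$. In all other cases play $(0,0)$. The network value is $0$ for every even $N$, whereas the MFC value is $\beta/4$. The discrepancy arises because the proofs of the lemmas in Appendix B.2 of that paper evaluate each agent's policy and transition at the global mean-field instead of the local one.

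**Remark 2.** The full strength of Assumption 5 is used only in Lemma 4. Under the weaker condition $\gamma(1+L)^2<1$, all our lower bounds and Theorem 4 remain valid, and Theorem 1 holds with $\log n\le C\epsilon^{-1}\log(1/\epsilon)$ (Appendix A.3).

### 4.1 Proof Outline

*Step 0:* We replace $\mathcal N$ by the deterministic system $\mathcal S(\mathcal N)$, at a cost of $C\kappa(W)$.

*Step 1:* We divide the agents into $\exp(\tilde{\mathcal O}(\eta^{-2}))$ cells, within which trajectories differ by about $\eta$ on average. Here $\eta$ is much larger than $\epsilon$.

*Step 2:* We sample neighbourhood trees of depth $D$, give each level mass $1/D$, and restore balance by sending the leaves to roots in the same cell. Only the last level suffers the error $\eta$, so the total error is about $\eta/D$. The logarithm of the size is about $\eta^{-2}+D$. Under the constraint $\eta/D=\epsilon$, its minimum is of order $\epsilon^{-2/3}$.

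*Step 3:* For the lower bound, we store a word of length $T$ in an agent's neighbourhood, so that a policy can read any one symbol at signal strength about $T^{-1/2}$. Every five steps along $W$, the word shifts and acquires a fresh symbol.

*Step 4:* An $\epsilon$-surrogate must obey this shift rule with error about $\epsilon\sqrt T$ per symbol and step. If it is balanced, the errors merely add up over $T$ steps. For $\epsilon T^{3/2}\ll1$, its classes must therefore remember order $T$ fresh symbols.

## 5 Grouped and Unbalanced Approximations

The usual way to obtain a multi-class model is to partition the agents into cells $A_1,\dots,A_K$ and average. The resulting *grouped system* has

$$p_k=\frac{|A_k|}N,\qquad B(k,l)=\frac1{|A_k|}\sum_{i\in A_k,\,j\in A_l}W(i,j),\qquad \alpha_k=\frac1{|A_k|}\sum_{i\in A_k}\delta_{x_0^i}.$$

Grouped systems are balanced. However, no choice of partition reaches the size in Theorem 1.

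**Theorem 3.** *In the setting of Theorem 1, every network has a grouped $(\epsilon+C\kappa(W))$-surrogate with $\log K\le C\epsilon^{-2}$. In the setting of Theorem 2, there are networks with arbitrarily small $\kappa(W)$ for which every grouped $\epsilon$-surrogate has $\log K\ge c\,\epsilon^{-2}\log^{-8}(1/\epsilon)$.*

In the other direction, an unbalanced system may contain classes with negligible mass but large influence. This makes it much smaller, although still not of polynomial size.

**Theorem 4.** *In the setting of Theorem 1, every network has an $(\epsilon+C\kappa(W))$-surrogate system with $\log K\le C\log^2(1/\epsilon)$. In the setting of Theorem 2, there are networks with arbitrarily small $\kappa(W)$ for which every $\epsilon$-surrogate system has $\log K\ge c\log^2(1/\epsilon)$.*

## 6 Conclusion

For high-degree doubly stochastic interaction, the counterpart of the rate $n^{-1/2}$ is $(\log n)^{-3/2}$, up to iterated logarithms. Grouping agents cannot attain it, and giving up balance improves it greatly. Our results concern the size needed to reproduce the values of all policies. They do not bound the time needed to find one good policy. We leave open the exact logarithmic factors, the exponent without Assumption 5, and the case of symmetric $W$, to which our directed hard instances do not apply.

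## References

- O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- C. Borgs, J. Chayes, H. Cohn, Y. Zhao. An $L^p$ theory of sparse graph convergence I. *Trans. AMS*, 2019.
- P. Caines, M. Huang. Graphon mean field games and their equations. *SIAM J. Control Optim.*, 2021.
- D. Conlon, J. Fox. Bounds for graph regularity and removal lemmas. *GAFA*, 2012.
- R. Cont, A. Hu. Homogenization and mean-field approximation for multi-player games. arXiv:2502.12389, 2025.
- K. Cui, H. Koeppl. Learning graphon mean field games and approximate Nash equilibria. *ICLR*, 2022.
- K. Devriendt, P. Van Mieghem. Unified mean-field framework for susceptible-infected-susceptible epidemics on networks, based on graph partitioning and the isoperimetric inequality. *Phys. Rev. E*, 2017.
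- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.
- H. Gu, X. Guo, X. Wei, R. Xu. Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. *SIAM J. Math. Data Sci.*, 2021.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- D. Keliger, I. Horváth. Accuracy criterion for mean field approximations of Markov processes on hypergraphs. arXiv:2201.02041, 2022.
- L. Lovász. Very large graphs. arXiv:0902.0132, 2009.
- C. Lyons, G. Terlov, Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215, 2025.
- W. U. Mondal, V. Aggarwal, S. V. Ukkusuri. Can mean field control (MFC) approximate cooperative multi agent reinforcement learning (MARL) with non-uniform interaction? *UAI*, 2022a.
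- W. U. Mondal, M. Agarwal, V. Aggarwal, S. V. Ukkusuri. On the approximation of cooperative heterogeneous multi-agent reinforcement learning (MARL) using mean field control (MFC). *JMLR*, 2022b.
- I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.
- L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464, 2024.
- A. Sridhar, S. Kar. Mean-field approximations for stochastic population processes with heterogeneous interactions. arXiv:2101.09644, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Theorem 1

### A.1 Lipschitz Continuity

We split each time step into two half-steps on $\mathcal Y=\mathcal X\times\mathcal U$. Fix $u_\circ\in\mathcal U$. For $z\in\mathcal P(\mathcal Y)$ with marginals $z_{\mathcal X},z_{\mathcal U}$, define stochastic matrices $M_s(z)$ as follows.

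- $M_{2t}(z)$ sends $(x,u)$ to $(x,u')$ with $u'\sim\pi_t(x,z_{\mathcal X})$.
- $M_{2t+1}(z)$ sends $(x,u)$ to $(x',u_\circ)$ with $x'\sim P(x,u,z_{\mathcal X},z_{\mathcal U})$.

The dynamics of a system become

$$y_0^k=\alpha_k\otimes\delta_{u_\circ},\qquad z_s^k=(By_s)^k=\sum_lB(k,l)y_s^l,\qquad y_{s+1}^k=y_s^kM_s(z_s^k).$$

Its value is $\sum_kp_kV(y^k,z^k)$, where

$$V(y,z)=\sum_t\gamma^t\sum_{x,u}y_{2t+1}(x,u)\,r\big(x,u,(z_{2t+1})_{\mathcal X},(z_{2t+1})_{\mathcal U}\big).$$

Put $\lambda=\sqrt\gamma$. The rows of $M_s(z)$ are $L$-Lipschitz in $z$. Together with Assumption 2, this gives

$$|yM_s(z)-y'M_s(z')|_1\le|y-y'|_1+L|z-z'|_1,\tag{2}$$

$$|V(y,z)-V(y',z')|\le C\sum_s\lambda^s\big(|y_s-y_s'|_1+|z_s-z_s'|_1\big).\tag{3}$$

Since $1-\lambda\ge(1-\gamma)/2$ and $1-\sqrt\lambda\ge(1-\gamma)/4$, Assumption 5 implies

$$\lambda(1+L)<1,\qquad \lambda L\sqrt{2d/(1-\lambda)}<1-\sqrt\lambda.\tag{4}$$

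Only Lemma 4 uses the second inequality. The lemmas are proved in Appendices E–K.

**Lemma 1.** *For every network and task, $|v_{\mathcal N}(\theta)-v_{\mathcal S(\mathcal N)}(\theta)|\le C\kappa(W)$.*

**Lemma 2.** *Let $\mathcal S$ be balanced, and write $\|a\|=\sum_kp_k|a^k|_1$. If $\hat y_s^k,\hat z_s^k\in\mathcal P(\mathcal Y)$ satisfy $\hat y_{s+1}^k=\hat y_s^kM_s(\hat z_s^k)$, then*

$$\Big|v_{\mathcal S}(\theta)-\sum_kp_kV(\hat y^k,\hat z^k)\Big|\le C\Big(\|y_0-\hat y_0\|+\sum_s\lambda^s\|\hat z_s-B\hat y_s\|\Big).$$

**Lemma 3.** *For $0<\epsilon\le1/4$, there is a set $\Theta_\epsilon$ of tasks with $\log|\Theta_\epsilon|\le\epsilon^{-C}$ and the following property. For every task $\theta$, some $\theta'\in\Theta_\epsilon$ satisfies $|v_{\mathcal S}(\theta)-v_{\mathcal S}(\theta')|\le\epsilon$ for all systems $\mathcal S$.*

### A.2 Approximation Results

Fix a network $\mathcal N$. Let $(y^i,z^i)$ be the trajectories of $\mathcal S(\mathcal N)$ under $\theta$, and define the pseudometric

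$$\Delta_\theta(i,j)=\sum_s\lambda^s\big(|y_s^i-y_s^j|_1+|z_s^i-z_s^j|_1\big)\le\frac4{1-\lambda}.$$

For $\phi:[N]\to[N]$, write $\Delta_\theta(\phi)=\frac1N\sum_i\Delta_\theta(i,\phi(i))$.

**Lemma 4.** *For every finite nonempty set $\Theta$ of tasks and every $\eta\in(0,1]$, there is a map $\phi$ taking at most $e^{C/\eta^2}\log(2|\Theta|)$ values such that $\Delta_\theta(\phi)\le C\eta$ for all $\theta\in\Theta$.*

**Lemma 5.** *Suppose that $\phi$ takes $H$ values and $\Delta_\theta(\phi)\le\eta$ for all $\theta$ in a finite nonempty set $\Theta$. Let $D\ge1$ be an integer, $b=\lceil\epsilon^{-2}\rceil$ and $R=\lceil C\epsilon^{-2}(H+\log(2|\Theta|))\rceil$. There is a balanced system $\mathcal S$ with deterministic initial states, having $Rb^e$ classes of mass $1/(RDb^e)$ for each $0\le e<D$, such that*

$$|v_{\mathcal S}(\theta)-v_{\mathcal S(\mathcal N)}(\theta)|\le C(\epsilon+\eta/D)\qquad\text{for all }\theta\in\Theta.$$

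### A.3 Proof of the Theorem

Take $\Theta=\Theta_\epsilon$, $D=\lceil\epsilon^{-2/3}\log^{-1/3}(1/\epsilon)\rceil$ and $\eta=\min\{1,\epsilon D\}$. Lemmas 4 and 5 give a balanced system within $C\epsilon$ of $\mathcal S(\mathcal N)$ on $\Theta_\epsilon$. By Lemma 3, the same holds for all tasks.

Blow this system up to $n=RDb^D$ agents. Each class receives at least $b$ agents, so the blow-up has $\kappa\le\epsilon$ by (1). By Lemma 1, both the system and its blow-up are $(C\epsilon+C\kappa(W))$-surrogates of $\mathcal N$. Moreover,

$$\log n\le C\big(\eta^{-2}+D\log(1/\epsilon)\big)\le C\epsilon^{-2/3}\log^{2/3}(1/\epsilon).$$

Replacing $\epsilon$ by $\epsilon/C$ proves the theorem. For Remark 2, use a constant map $\phi$ in place of Lemma 4 and take $D=\lceil1/\epsilon\rceil$. ∎

## B Proof of Theorem 2

### B.1 The Hard System

We work in Example 1. Fix integers $A,T\ge2$, and put $\ell=1+\lceil\log_2(AT)\rceil$ and $\tau=1/\lceil\sqrt T\rceil$. A *query* is a pair $q=(j,a)\in[T]\times[A]$. Assign distinct vectors $\mathbf s_q\in\{0,1\}^\ell$, each with last coordinate $1$, to the queries.

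For every word $w\in[A]^T$, there is a rational distribution $\omega_w$ on $\{0,1\}^\ell$ such that

$$\Pr_{\zeta\sim\omega_w}[\mathbf s_{j,a}\cdot\zeta\text{ is odd}]=\tfrac12\big(1+\tau\mathbf 1\{w_j=a\}\big).\tag{5}$$

To construct it, let $\chi_q(\zeta)=(-1)^{\mathbf s_q\cdot\zeta}$ and $\Phi=\sum_j\chi_{j,w_j}$. The $\chi_q$ are orthonormal under the uniform measure, so $\mathbb E|\Phi|\le\sqrt T$. Hence

$$1-\tau\mathbb E|\Phi|+\tau(|\Phi|-\Phi)$$

is a probability density with respect to that measure. Flipping the last bit of $\zeta$ negates every $\chi_q$ and preserves $|\Phi|$. The mean of $\chi_{j,a}$ under this density is therefore $-\tau\mathbb E[\Phi\chi_{j,a}]=-\tau\mathbf 1\{w_j=a\}$, which is (5).

The system $\mathcal S^*=\mathcal S^*(A,T)$ has five layers of classes. Its matrix $B$ is the transition matrix of the following chain.

| Layer | Class | Moves to |
|---|---|---|
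| 4 | hub $w\in[A]^T$ | item $(w,\zeta)$ with probability $\omega_w(\zeta)$ |
| 3 | item $(w,\zeta)$ | position $(w,m)$ with probability $\zeta_m/\ell$ for $m\in[\ell]$, otherwise position $(w,0)$ |
| 2 | position $(w,m)$ | relay $(w,1)$ with probability $m/\ell$, otherwise relay $(w,0)$ |
| 1 | relay $(w,e)$ | source $(w,e)$ |
| 0 | source $(w,e)$ | hub $(w_2,\dots,w_T,a)$ with $a$ uniform in $[A]$ |

Start the chain at a uniform hub, and let $p$ be the average of its laws at times $0,\dots,4$. At time $5$ it is again at a uniform hub, so $\mathcal S^*$ is balanced. Discard the classes of mass zero. The sources $(w,1)$ start in state $(1,1)$, and all other classes start in $(0,0)$.

We next define the quantities that read the word. Let $\beta=\min\{1,L_Q\}/2$ and $g_1(z)=\beta z$. For a query $q$, let $g_2$ and $g_3$ interpolate linearly between the values

$$g_2(\beta m/\ell)=\beta^2\mathbf s_q(m)/\ell,\qquad g_3(\beta^2m/\ell^2)=\beta^3(m\bmod 2)/\ell^2,\qquad m=0,\dots,\ell,$$

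with $\mathbf s_q(0)=0$, and let them be constant afterwards. All three maps are $\beta$-Lipschitz. Put

$$\vartheta=\beta^3/(2\ell^2),\qquad\sigma=\tau\vartheta,\qquad\psi(z)=\min\{1,(z-\vartheta)_+/\sigma\}.$$

In *any* system $(p,B,\alpha)$, let $f(k)$ be the $\alpha_k$-probability that the first bit is $1$. Applying functions entrywise, define

$$F_q^1=Bf,\qquad F_q^{e+1}=B\,g_e(F_q^e)\quad(e=1,2,3),\qquad I_q=\psi(F_q^4),\qquad Q=B^5.$$

In $\mathcal S^*$, the vector $F_q^e$ vanishes outside layer $e$. On relays, $F_q^1$ equals the relay's bit. On the other layers,

$$F_q^2(w,m)=\frac{\beta m}{\ell},\qquad F_q^3(w,\zeta)=\frac{\beta^2\,\mathbf s_q\cdot\zeta}{\ell^2},\qquad F_{j,a}^4(w)=\vartheta+\sigma\mathbf 1\{w_j=a\},\tag{6}$$

where the last identity uses (5). Thus $I_{j,a}$ is the indicator of the hubs with $w_j=a$, a set of mass $1/(5A)$. Since $Q$ preserves layers and shifts the word of a hub, in $\mathcal S^*$ we have

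$$QI_{j,a}=I_{j+1,a}\quad(j<T),\qquad QI_{T,a}\le1/A.\tag{7}$$

### B.2 Testing Results

**Lemma 6.** *Suppose that the values of a system $\mathcal S$ and of $\mathcal S^*$ are within $\epsilon$ for all policies in Example 1. Let $h$ take values in $[0,1]$ and be $1$-Lipschitz in each argument. Then, for all queries $q,q'$:*

*(a) For $1\le e\le4$, the quantity $\langle p,h(F_q^e)\rangle$ differs between the two systems by at most $C\epsilon$.*

*(b) For $t\ge0$, each of $\langle pQ^t,h(I_q,I_{q'})\rangle$ and $\langle pQ^t,h(I_q,QI_{q'})\rangle$ differs between the two systems by at most $C^{t+1}\epsilon/\sigma$.*

**Lemma 7.** *Let $A\ge2^{40}$ and let $\mathcal S$ have $K$ classes. Suppose that, for $0\le t\le T$, all the quantities in Lemma 6(b) differ between $\mathcal S$ and $\mathcal S^*$ by at most $\delta=1/(100A^2T)$. Then $\log K\ge\frac1{20}T\log A$.*

### B.3 Proof of the Theorem

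Take $A=2^{40}$ and $T=\lfloor c\,\epsilon^{-2/3}\log^{-4/3}(1/\epsilon)\rfloor$. Let $\mathcal N$ be any sufficiently large blow-up of $\mathcal S^*$. By (1) and Lemma 1, its $\kappa$ is as small as we wish and its values are within $\epsilon$ of those of $\mathcal S^*$.

Let $\mathcal S$ be a balanced $\epsilon$-surrogate of $\mathcal N$ with $n$ classes. It is within $2\epsilon$ of $\mathcal S^*$. In both systems $pQ^t=p$, so the bound of Lemma 6(b) for $t=0$ holds for every $t$. This bound is

$$C\epsilon/\sigma\le C\epsilon\sqrt T\log^2T,$$

which is at most $1/(100A^2T)$ if the constant in the definition of $T$ is small enough. Lemma 7 gives $\log n\ge T$.

Now let the surrogate be a network $\mathcal N'=(W',\boldsymbol x_0')$ of $n$ agents. Consider the policy that sets the first bit to a fair coin at time $0$. At time $1$, it plays $*$ with probability $\beta|z-1/2|$, where $z$ is the local frequency of that bit. It never plays $*$ otherwise.

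This policy has value $0$ in $\mathcal S^*$. For independent uniform signs $\varepsilon_j$, Khintchine's inequality gives $\mathbb E|\sum_ja_j\varepsilon_j|\ge|a|_2/\sqrt3$. The value in $\mathcal N'$ is therefore at least $\gamma\beta\kappa(W')/(2\sqrt3)$, and so $\kappa(W')\le C\epsilon$. By Lemma 1, the balanced $n$-class system $\mathcal S(\mathcal N')$ is within $C\epsilon$ of $\mathcal S^*$. The argument for balanced systems now applies, with a smaller constant in $T$. ∎

## C Proof of Theorem 3

Let $\Pi$ denote averaging over the cells of a partition. Viewed as functions of the agent, the trajectories of the grouped system are those of the balanced $N$-class system with uniform masses, matrix $\Pi W$ and initial array $\Pi y_0$.

**Upper bound.** Apply Lemma 4 with $\Theta=\Theta_\epsilon$ and $\eta=\epsilon$, and partition the agents by the value of $\phi$. Then $\log K\le C\epsilon^{-2}$. For any array $a$, the array $a\circ\phi$ is constant on cells, so $\|a-\Pi a\|\le2\|a-a\circ\phi\|$.

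Apply Lemma 2 with the trajectories $(y,z)$ of $\mathcal S(\mathcal N)$ as the comparison arrays. Since $\Pi Wy_s=\Pi z_s$, the error is at most

$$C\Big(\|y_0-\Pi y_0\|+\sum_s\lambda^s\|z_s-\Pi z_s\|\Big)\le C\Delta_\theta(\phi)\le C\epsilon.$$

Lemmas 1 and 3 and a rescaling of $\epsilon$ finish the argument.

**Lower bound.** Take $A=2$ and $T=\lfloor c\,\epsilon^{-2}\log^{-8}(1/\epsilon)\rfloor$. Let $\mathcal N$ be a large blow-up of $\mathcal S^*$, as in Appendix B.3, and consider a grouped $\epsilon$-surrogate. Write $\mathbb E$ for the average over agents.

Fix $q=(j,1)$. Let $F^e$ and $\tilde F^e$ be the vectors $F_q^e$ of $\mathcal S^*$ and of the surrogate, viewed as functions of the agent. Then

$$\tilde F^1=\Pi W\Pi f,\qquad \mathbb E|\tilde F^{e+1}-\Pi F^{e+1}|\le\mathbb E|\tilde F^e-F^e|.\tag{8}$$

Let $h(z)=z(1-z)$. Both $f$ and $F^1$ take values in $\{0,1\}$. Concavity, double stochasticity of $\Pi W$ and Lemma 6(a) give

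$$\mathbb E|f-\Pi f|=2\,\mathbb Eh(\Pi f)\le2\,\mathbb Eh(\tilde F^1)\le C\epsilon.$$

Hence $\mathbb E|\tilde F^1-\Pi F^1|\le C\epsilon$.

We propagate this estimate through the layers. Suppose that $F=F^e$ takes values in $\{0,\Lambda,\dots,m\Lambda\}\subset[0,1]$ and that $\mathbb E|\tilde F^e-\Pi F|\le\delta$. Put $\delta'=\delta+C\epsilon$. Every test function $h$ of Lemma 6(a) satisfies $|\mathbb Eh(\Pi F)-\mathbb Eh(F)|\le\delta'$. Choosing $h(z)=\min\{z,m\Lambda\}^2/(2m\Lambda)$ and $h(z)=\operatorname{dist}(z,\Lambda\mathbb Z)$ yields

$$\mathbb E(F-\Pi F)^2=\mathbb EF^2-\mathbb E(\Pi F)^2\le2m\Lambda\delta',\qquad\mathbb E\operatorname{dist}(F-\Pi F,\Lambda\mathbb Z)\le\delta'.$$

Every real $x$ satisfies $|x|\le x^2/\Lambda+\operatorname{dist}(x,\Lambda\mathbb Z)$. Therefore $\mathbb E|\tilde F^e-F^e|\le(2m+2)\delta'$. By (6), this applies to $e=1,2,3$ with $m=1,\ell,\ell$. Using (8) after each application, we obtain

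$$\mathbb E|\tilde F^4-\Pi F^4|\le C\ell^2\epsilon.$$

Let $\xi_j$ equal $1$ on hubs with $w_j=1$, equal $-1$ on the other hubs, and vanish elsewhere. By (6), $F^4-\vartheta-\sigma/2\le\sigma\xi_j/2$. The test function $h(z)=(z-\vartheta-\sigma/2)_+$ has $\mathbb Eh(F^4)=\sigma/20$. By Lemma 6(a) and the choice of $T$,

$$\frac\sigma2\,\mathbb E|\Pi\xi_j|\ge\mathbb Eh(\Pi F^4)\ge\frac\sigma{20}-C\ell^2\epsilon\ge\frac\sigma{40}.$$

Let $\varepsilon_{k,j}$ be the sign of $\Pi\xi_j$ on cell $k$. At a uniform hub, the $\xi_j$ are independent uniform signs. The sub-Gaussian maximal inequality gives

$$\frac T{20}\le\sum_j\mathbb E|\Pi\xi_j|\le\mathbb E\max_k\sum_j\varepsilon_{k,j}\xi_j\le\sqrt{2T\log K}.$$

Thus $\log K\ge T/800$. ∎

## D Proof of Theorem 4

**Upper bound.** A *sample tree* is a $b$-ary tree with levels $0,\dots,D$ whose nodes $k$ carry labels $i(k)\in[N]$. The root's label is uniform, and the labels of the children of $k$ are drawn independently from $W(i(k),\cdot)$. Bounding the $\ell_1$ norm by $\sqrt d$ times the $\ell_2$ norm gives

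$$\mathbb E\Big|z_s^{i(k)}-\frac1b\sum_{l\text{ child of }k}y_s^{i(l)}\Big|_1\le\sqrt{d/b}.\tag{9}$$

Take $R$ independent sample trees with $b=\lceil\epsilon^{-2}\rceil$ and $D=\lceil\log\epsilon/\log\lambda\rceil$. Make every node a class, starting in the initial state of its label. Internal nodes weigh their children equally, leaves see only themselves, and $p$ is uniform on the roots.

Denote the trajectories of this system by $(\tilde y,\tilde z)$. For a node at level $e$, induction on $s$ using (2) and (9) gives

$$\mathbb E|\tilde y_s^k-y_s^{i(k)}|_1\le\big((1+L)^s-1\big)\sqrt{d/b}\qquad(s\le D-e),$$

$$\mathbb E|\tilde z_s^k-z_s^{i(k)}|_1\le(1+L)^s\sqrt{d/b}\qquad(s<D-e).$$

By (3) and (4), the expected value of a root is within $C\epsilon$ of $v_{\mathcal S(\mathcal N)}(\theta)$. The root values are bounded and independent. For $R=\lceil C\epsilon^{-2}\log(2|\Theta_\epsilon|)\rceil$, Hoeffding's inequality and a union bound give a forest with error $C\epsilon$ on all of $\Theta_\epsilon$. It has $\log K\le C\log^2(1/\epsilon)$. Lemmas 1 and 3 and a rescaling of $\epsilon$ finish the argument.

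**Lower bound.** Take $T=\lfloor c\log(1/\epsilon)\rfloor$ and $A=2^T$, and let $\mathcal N$ be a large blow-up of $\mathcal S^*$. Here $1/\sigma\le CT^{5/2}$. For small enough $c$, the bounds $C^{t+1}\epsilon/\sigma$ of Lemma 6(b) are at most $1/(100A^2T)$ for all $t\le T$. Lemma 7 gives $\log K\ge T^2\log 2/20$. ∎

## E Proof of Lemma 1

Let $\xi_s^i\in\mathcal Y$ be the state of agent $i$ at half-step $s$. It moves according to $M_s(\hat z_s^i)$, where $\hat z_s^i=\sum_jW(i,j)\delta_{\xi_s^j}$. Let $\bar\xi_s^i$ start at the same point and move according to $M_s(z_s^i)$. Couple each pair of transitions maximally, independently across agents given the past. The $\bar\xi^i$ are then independent chains with laws $y_s^i$.

Put $e_s=\frac1N\sum_i\Pr[\xi_s^i\ne\bar\xi_s^i]$. Independence and the column sums of $W$ give

$$\frac1N\sum_i\mathbb E|\hat z_s^i-z_s^i|_1\le a_s:=2e_s+\sqrt d\,\kappa(W).$$

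The coupling gives $e_{s+1}\le e_s+La_s/2$, so $a_s\le(1+L)^s\sqrt d\,\kappa(W)$. The expected average rewards at time $t$ differ by at most $Ca_{2t+1}$. Summing with weights $\gamma^t$ and using (4) proves the lemma. ∎

## F Proof of Lemma 2

Put $e_s=\|y_s-\hat y_s\|$ and $\delta_s=\|\hat z_s-B\hat y_s\|$. Balance implies $\|Ba\|\le\|a\|$, so $\|z_s-\hat z_s\|\le e_s+\delta_s$. By (2), $e_{s+1}\le(1+L)e_s+L\delta_s$. Therefore

$$\big(1-\lambda(1+L)\big)\sum_s\lambda^se_s\le e_0+\lambda L\sum_s\lambda^s\delta_s.$$

The claim follows from (3) and (4). ∎

## G Proof of Lemma 3

Let $\epsilon'=c\epsilon$ and $S=\lceil\log\epsilon'/\log\lambda\rceil$. Suppose that the functions $r,P,\pi_0,\dots,\pi_S$ of two tasks are uniformly within $\epsilon'$ of each other. In any system, the largest $\ell_1$ distance $e_s$ between their trajectories satisfies $e_0=0$ and $e_{s+1}\le(1+L)e_s+\epsilon'$ for $s\le S$. The two values then differ by at most $C(\epsilon'+\lambda^S)\le\epsilon$.

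Each of these $S+3$ functions ranges over a family of bounded Lipschitz maps on a bounded set of fixed dimension. Rounding their values on a grid gives an $\epsilon'$-net of the family whose size has logarithm at most $\epsilon^{-C}$. Let $\Theta_\epsilon$ be the product of these nets. ∎

## H Proof of Lemma 4

We use two standard facts about finite centred Gaussian families [Vershynin, 2018, Chapter 7].

- *Sudakov–Fernique inequality.* If $\mathbb E(X_i-X_j)^2\le\mathbb E(X_i'-X_j')^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iX_i'$.
- *Sudakov minoration.* If $H_0$ of the $X_i$ are pairwise at $L^2$ distance at least $\eta$, then $\mathbb E\max_iX_i\ge c_0\eta\sqrt{\log H_0}$, where $c_0>0$ is absolute.

By (4) and continuity, there is $\rho\in(\lambda,1)$ with

$$\varrho:=\frac{\rho L\sqrt{2d/(1-\rho)}}{1-\sqrt\rho}<1.$$

Fix a distribution $\varpi$ on $\Theta$. Define

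$$Y_s(i)=\big(\sqrt{\varpi(\theta)}\,y_s^i(\theta)\big)_{\theta\in\Theta}\in\mathbb R^{\Theta\times\mathcal Y},$$

and define $Z_s(i)$ from $z_s^i$ in the same way. Let $G_s=\mathbb E\max_i\langle g,Y_s(i)\rangle\ge0$, where $g$ is a standard Gaussian vector. The $Y_0(i)$ range over at most $d$ orthonormal vectors, so $G_0\le\sqrt d$. Each $Z_s(i)$ is a convex combination of the $Y_s(j)$, so $\mathbb E\max_i\langle g,Z_s(i)\rangle\le G_s$.

Iterating (2) gives

$$|y_{s+1}^i-y_{s+1}^j|_2\le\sqrt d\,|y_0^i-y_0^j|_2+L\sqrt d\sum_{e\le s}|z_e^i-z_e^j|_2.$$

Apply Cauchy–Schwarz with the weights $1/2$ and $(1-\rho)\rho^{s-e}/2$, whose sum is at most $1$. Averaging over $\varpi$, we get

$$|Y_{s+1}(i)-Y_{s+1}(j)|_2^2\le2d\,|Y_0(i)-Y_0(j)|_2^2+\sum_{e\le s}\frac{2dL^2}{(1-\rho)\rho^{s-e}}\,|Z_e(i)-Z_e(j)|_2^2.$$

The right side is the increment variance of a sum of independent Gaussian families. The Sudakov–Fernique inequality therefore yields

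$$G_{s+1}\le\sqrt{2d}\,G_0+L\sqrt{\frac{2d}{1-\rho}}\sum_{e\le s}\rho^{-(s-e)/2}G_e.$$

Multiplying by $\rho^{s+1}$ and summing over $s<S$ gives $\sum_{s\le S}\rho^sG_s\le C+\varrho\sum_{s\le S}\rho^sG_s$. Hence $\sum_s\rho^sG_s\le C$.

Consider the $N$ points $\Psi(i)=(\rho^sY_s(i),\rho^sZ_s(i))_{s\ge0}$ of $\ell_2$. Their canonical Gaussian family has expected maximum at most $2\sum_s\rho^sG_s\le C$. By Sudakov minoration, a maximal $\eta$-separated subset has at most $e^{C/\eta^2}$ points. Let $\phi(i)$ index a point of this subset within $\eta$ of $\Psi(i)$. Since $\lambda<\rho$, Cauchy–Schwarz gives

$$\sum_\theta\varpi(\theta)\,\Delta_\theta(i,\phi(i))\le C\,|\Psi(i)-\Psi(\phi(i))|_2\le C\eta.$$

Such a map exists for every $\varpi$. By the minimax theorem for finite games, there is a random map $\phi$ with at most $e^{C/\eta^2}$ values such that $\mathbb E\Delta_\theta(\phi)\le C\eta$ for every $\theta\in\Theta$.

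It remains to obtain a single map. Draw $J=\lceil C\eta^{-2}\log(2|\Theta|)\rceil$ independent copies of $\phi$. By Hoeffding's inequality and a union bound, some outcome $\phi_1,\dots,\phi_J$ satisfies $\frac1J\sum_a\Delta_\theta(\phi_a)\le C\eta$ for all $\theta\in\Theta$.

If $N\le J$, the identity map proves the lemma. Otherwise, let each agent $i$ choose $a(i)\in[J]$ uniformly and independently, and set $\phi(i)=\phi_{a(i)}(i)$. A second application of Hoeffding's inequality gives an outcome with $\Delta_\theta(\phi)\le C\eta$ for all $\theta\in\Theta$. This map takes at most $Je^{C/\eta^2}$ values. ∎

## I Proof of Lemma 5

Draw $R$ independent sample trees of depth $D$, as defined in Appendix D. Since $W$ is doubly stochastic, the label of each node is uniform on $[N]$. The *level average* of a function on one tree is its mean when a level $e<D$ is chosen uniformly, followed by a uniform node of that level.

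For each $\theta\in\Theta$, consider three bounded statistics of a tree.

1. The level average of $V(y^{i(k)},z^{i(k)})$. Its expectation is $v_{\mathcal S(\mathcal N)}(\theta)$.
2. The level average of $\sum_s\lambda^s\big|z_s^{i(k)}-\frac1b\sum_{l\text{ child of }k}y_s^{i(l)}\big|_1$. By (9), its expectation is at most $C\epsilon$.
3. The value of $\Delta_\theta(i(k),\phi(i(k)))$ at the root plus its average over the leaves. Its expectation is at most $2\eta$.

By Hoeffding's inequality, with probability at least $3/4$, the averages of all these statistics over the $R$ trees are within $\epsilon$ of their expectations.

Call $\phi(i(k))$ the *cell* of node $k$. In one tree, the empirical distribution of the leaves' cells minus the point mass at the root's cell is a centred vector in $\mathbb R^H$ of Euclidean norm at most $2$. Its average over the trees has expected $\ell_1$ norm at most $2\sqrt{H/R}$. By Markov's inequality, this norm is at most $\epsilon$ with probability at least $3/4$.

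Fix a forest for which both events hold. There is then a coupling $\Gamma$ of a uniform leaf and a uniform root of the forest under which their cells agree with probability at least $1-\epsilon$. By the triangle inequality and the third statistic,

$$\mathbb E_\Gamma\,\Delta_\theta\big(i(\text{leaf}),i(\text{root})\big)\le2\eta+C\epsilon.\tag{10}$$

The classes of $\mathcal S$ are the nodes at levels $e<D$. A node at level $e$ has mass $1/(RDb^e)$ and starts in the initial state of its label. The matrix $B$ moves from a node to a uniform child. If that child is a leaf, it moves on at once to a root drawn from $\Gamma(\cdot\mid\text{leaf})$. Thus $B$ carries the uniform distribution on each level to that on the next level, cyclically, and $\mathcal S$ is balanced.

Apply Lemma 2 with $\hat y^k=y^{i(k)}$ and $\hat z^k=z^{i(k)}$. The initial error is zero. The redirection affects only level $D-1$, which has mass $1/D$. The second statistic and (10) therefore give

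$$\sum_s\lambda^s\|\hat z_s-B\hat y_s\|\le C\epsilon+\frac{2\eta+C\epsilon}D.$$

By the first statistic, $\sum_kp_kV(\hat y^k,\hat z^k)$ is within $\epsilon$ of $v_{\mathcal S(\mathcal N)}(\theta)$. The lemma follows. ∎

## J Proof of Lemma 6

Regard the two state bits as registers, and let $z^1,z^2$ be their local frequencies of $1$. Each frequency is $\frac12$-Lipschitz in $\boldsymbol\mu$. Since $2\beta\le L_Q$, each of the following one-step policies satisfies Assumption 3.

- Copy the first register into the second.
- For each register independently, either keep it or redraw it, setting it to $1$ with probability $g(z)$. Here $z$ is that register's frequency and $g$ is $\beta$-Lipschitz.
- With a probability that is $\beta$-Lipschitz in each of $z^1,z^2$, play $(1,0)$ (*write*) or play $*$ (*collect*). Otherwise play $(0,0)$.

In any system, redrawing a register with $g$ changes its vector $f'$ of class probabilities to $g(Bf')$, whatever the other register holds. Each policy below collects at a single time and plays $(0,0)$ afterwards.

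For (a), redraw the first register with $g_1,\dots,g_{e-1}$ in turn. Its frequency is then $F_q^e$. Collecting with probability $\beta h(z^1)$ gives the value $\gamma^{e-1}\beta\langle p,h(F_q^e)\rangle$.

For (b), first copy the register. Then apply $g_1,g_2,g_3$ for $q$ to the first register and for $q'$ to the second. The frequencies are now $F_q^4$ and $F_{q'}^4$. The probability $\beta\sigma h(\psi(z^1),\psi(z^2))$ is admissible and equals $\beta\sigma h(I_q,I_{q'})$.

For the second quantity in (b), keep the first register for five more steps. Meanwhile, redraw the second once with $\beta\sigma\psi$ and four times with $g_1$. Its frequency becomes $\beta^5\sigma QI_{q'}$. The probability

$$\beta^6\sigma\,h\big(\psi(z^1),\min\{1,z^2/(\beta^5\sigma)\}\big)$$

is admissible and equals $\beta^6\sigma h(I_q,QI_{q'})$.

If $t=0$, collect with the probability just constructed. If $t>0$, write with it, redraw the first register $5t-1$ times with $g_1$, and collect with probability $\beta z^1$. In each case the value is the desired quantity times a factor that is at least $\sigma C^{-t-1}$ and is the same in every system. ∎

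## K Proof of Lemma 7

Let $k_0,\dots,k_T$ be the Markov chain on the classes of $\mathcal S$ with initial law $p$ and transition matrix $Q$. Use the test functions $(x-\frac12)_+$, $xy$, $x+y-2xy$ and $(y-1/A)_+$. Comparison with $\mathcal S^*$ through (7) gives the following inequalities, with all vectors evaluated at $k_t$ for any $t\le T$:

$$\mathbb E(I_{T,a}-\tfrac12)_+\ge\frac1{10A}-\delta,\qquad\mathbb E[I_{T,a}I_{T,a'}]\le\delta\quad(a\ne a'),\tag{11}$$

$$\mathbb E\big[I_{j+1,a}+QI_{j,a}-2I_{j+1,a}\,QI_{j,a}\big]\le\delta\quad(j<T),\tag{12}$$

$$\mathbb E(QI_{T,a}-1/A)_+\le\delta.\tag{13}$$

Put $J_q=\mathbf 1\{I_q>1/2\}$, so that $2(I_q-\frac12)_+\le J_q\le2I_q$. Define $w_j(k)=a$ if $a$ is the only symbol with $J_{j,a}(k)=1$, and $w_j(k)=\bot$ otherwise. These decoded symbols have three properties.

*They are often defined.* Every integer $m\ge0$ satisfies $\mathbf 1\{m=1\}\ge m-m(m-1)$. Taking $m=\sum_aJ_{T,a}$ and using (11), we get

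$$\Pr[w_T(k_t)\ne\bot]\ge\tfrac15-2A\delta-4A^2\delta.$$

*They shift.* The function $x+y-2xy$ is nonnegative on $[0,1]^2$, and it is at least $1/2$ when exactly one of $x,y$ exceeds $1/2$. It is affine in $y$, so (12) bounds its expectation at $(I_{j+1,a}(k_t),I_{j,a}(k_{t+1}))$ by $\delta$. A union bound over $a$ gives

$$\Pr[w_j(k_{t+1})\ne w_{j+1}(k_t)]\le2A\delta.$$

Chaining these events yields $\Pr[w_t(k_T)\ne w_T(k_t)]\le2AT\delta$ for $1\le t\le T$.

*The last symbol is fresh.* Call $k$ *good* if $QI_{T,a}(k)\le3/(2A)$ for all $a$. By (13) and Markov's inequality, $k_t$ fails to be good with probability at most $2A^2\delta$. If $k$ is good, then $\Pr[w_T(k_{t+1})=a\mid k_t=k]\le3/A$ for every $a\in[A]$.

For each fixed class $l$, count the matches

$$S_l=\sum_{t=1}^T\mathbf 1\{k_{t-1}\text{ is good and }w_T(k_t)=w_t(l)\ne\bot\}.$$

Given the past, each summand equals $1$ with probability at most $3/A$. Hence $\mathbb EA^{S_l}\le4^T$, and Jensen's inequality gives

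$$\log A\cdot\mathbb E\max_lS_l\le\log K+T\log4.$$

On the other hand, choosing $l=k_T$ and using the three properties gives

$$\mathbb E\max_lS_l\ge T\big(\tfrac15-10A^2T\delta\big)=\frac T{10}.$$

Since $A\ge4^{20}$, we conclude that $\log K\ge T\big(\tfrac1{10}\log A-\log4\big)\ge\tfrac1{20}T\log A$. ∎
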